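\documentclass{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amssymb,amsmath,hyperref}

\DeclareMathOperator{\proj}{proj}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\m}{\mathfrak m}
\newcommand{\claim}[2]{\medskip\noindent{\bf Claim #1.} {\em #2}\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[A coupled nonsmooth system with state-dependent constraints]{A Coupled Nonsmooth Dynamical System with State-Dependent Constraints: Global Well-Posedness, Stability and a Sharp Quasi-Analytic Threshold}
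\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{34A60, 34G20, 47J20, 26E10, 49K40}
\keywords{Nonsmooth dynamical system; Variational inequality; State-dependent constraint; Strong pseudomonotonicity; Quasi-analytic class; Osgood condition}

\begin{abstract}
This paper concerns a semilinear evolution equation in a Hilbert space, coupled with an implicit normal cone law whose frozen operator is strongly pseudomonotone. Zeng, Chen and Phat proved global well-posedness when the convex constraint depends on time only. We extend their theorem to constraints that also depend on the state, and we determine which Denjoy--Carleman classes of dependence guarantee well-posedness. If the support function of the constraint is quasi-analytic in the state, then the system has a unique global solution that depends continuously on the data. No compactness, smallness, boundary regularity or constraint qualification is needed. In every regular non-quasi-analytic class, and hence for Gevrey and $C^\infty$ constraints, uniqueness can fail for an autonomous planar system and local existence can fail in infinite dimensions. The positive result rests on a new estimate for the metric projection. For analytic constraints it improves the classical H\"older exponent $1/2$ to a log-Lipschitz modulus, which is optimal. For state-independent constraints we also remove the Lipschitz hypothesis on the frozen operator. Finally, we prove continuity under perturbations of the constraint and of the semigroup, and we treat a reduced friction model whose solution map is not Lipschitz.
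\end{abstract}

\maketitle

\section{Introduction}

Many models in contact mechanics and constrained control consist of a differential equation for a state $x$ and a variational inequality for a reaction or control $u$; see \cite{PS,LZM,BT}. The admissible set for $u$ often changes with the state. A friction set is altered by wear, and the set of safe controls depends on the current position. This leads to the system
\begin{equation}\label{eq:intro}
\dot x=Ax+f(t,x,u),\qquad u\in h(t,x,u)-N_{K(t,x)}(Pu),
\end{equation}
where $A$ generates a semigroup on a Hilbert space and $K(t,x)$ is closed and convex.

For $K=K(t)$, Zeng, Chen and Phat \cite[Theorem 4.3 and Corollary 5.3]{ZCP} proved that \eqref{eq:intro} is globally well-posed when the frozen operator is strongly pseudomonotone and Lipschitz. Liu and Sofonea \cite{LS} and Sofonea, Bollati and Tarzia \cite{SBT} treated strongly monotone operators on a fixed set, with a state-dependent convex functional satisfying a Lipschitz four-point inequality. These proofs use a Lipschitz estimate for the map $x\mapsto u$. For the related state-dependent sweeping process, Brokate, Krej\v{c}\'{\i} and Schnabel \cite{BKS} proved uniqueness under a smallness condition and a Lipschitz condition on the gradient of the squared Minkowski functional.

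When the set itself moves with $x$, the Lipschitz estimate is lost. Under Lipschitz perturbations of the set, the general estimate for solutions of a variational inequality has H\"older exponent $1/2$ \cite{Yen1}. Lipschitz estimates are available for special polyhedral families and under constraint qualifications \cite{Yen2,BR,MAC}. Smooth defining inequalities and Slater's condition are not enough: Robinson \cite{Rob} showed that the solution need not be Lipschitz, and Mestres, Allibhoy and Cort\'es \cite[Example 4.2]{MAC} showed that the coupled system can have several solutions.

There are two obstacles to a theory for general convex sets:
\begin{enumerate}
\item[(i)] \textit{Loss of regularity.} A H\"older vector field gives no uniqueness, and in infinite dimensions it gives no existence either \cite{Yorke,Shk}.
\item[(ii)] \textit{Absence of mixed derivatives.} The projection onto $K(t,x)$ is controlled by mixed differences of the support function $\sigma_{K(t,x)}(p)$ in $x$ and $p$. For a general bounded convex set this function is only Lipschitz in $p$, however smooth it is in $x$.
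\end{enumerate}

We show that smoothness of the support function in $x$ alone overcomes both obstacles, and that the right amount of smoothness is quasi-analyticity. Suppose that its $k$-th derivatives in $x$ are locally bounded by $(bm_k)^k$, where $m_k/k$ is nondecreasing. Our contributions are the following.
\begin{itemize}
\item If $\sum1/m_k=\infty$, the projection has an Osgood modulus in $x$, and \eqref{eq:intro} is globally well-posed (Theorems \ref{thm:proj}, \ref{thm:main} and \ref{thm:stab}).
\item If $\sum1/m_k<\infty$, uniqueness can fail in dimension two and local existence can fail in infinite dimensions (Theorem \ref{thm:sharp}). In these examples $A=0$, $P=I$, $h$ is constant, $f$ is affine in $u$, and $K$ is independent of time.
\item For analytic constraints the projection is log-Lipschitz in $x$, and no smaller order is possible (Proposition \ref{prop:log}).
\item For $K=K(t)$, the well-posedness theorem of \cite{ZCP} holds with the same constants when the frozen operator is merely continuous and the projections are only pointwise continuous in time.
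\item Solutions depend continuously on the constraint and on the semigroup (Theorem \ref{thm:sens}). Both perturbations are listed as open directions in \cite{ZCP}.
\end{itemize}
The projection estimate and its sharpness are the main new points. The passage from an Osgood vector field to well-posedness is classical; see \cite{Bih}, and \cite{DD} for a recent account. We include the short argument for completeness.

Section \ref{sec:prelim} collects the tools. Section \ref{sec:model} sets up the model and proves the projection estimate. Sections \ref{sec:exist}, \ref{sec:stab} and \ref{sec:sens} treat existence, stability and sensitivity. The counterexamples are built in Section \ref{sec:sharp}. Section \ref{sec:example} discusses a friction model, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Throughout, $H$ is a separable real Hilbert space and $\B_R$ is its closed ball of radius $R$ about the origin.

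\subsection{Convex Analysis}
The support function of a nonempty set $C$ is $\sigma_C(p):=\sup_{y\in C}\inner{p}{y}$. If $C$ is closed and convex, $N_C$ is its normal cone and $\proj_C$ its metric projection. For $y\in C$,
\begin{equation}\label{eq:normal}
p\in N_C(y)\iff y=\proj_C(y+p)\iff\sigma_C(p)=\inner{p}{y}\iff y\in\partial\sigma_C(p).
\end{equation}
A point $y\in C$ solves $\mathrm{VI}(C,F)$ if $-F(y)\in N_C(y)$. An operator $F:H\to H$ is \emph{strongly pseudomonotone on $C$ with modulus $\gamma>0$} if
\[
\inner{F(y)}{v-y}\ge0\ \Longrightarrow\ \inner{F(v)}{v-y}\ge\gamma\norm{v-y}^2\qquad(y,v\in C).
\]

\begin{lemma}[\bf unique solvability {\cite[Theorem 2.1]{KVK}}]\label{lem:KVK}
If $C$ is nonempty, closed and convex, and $F$ is continuous and strongly pseudomonotone on $C$, then $\mathrm{VI}(C,F)$ has exactly one solution.
\end{lemma}

The next lemma is a variant of the error bounds in \cite{KVK,KK}. For $C_1=C_2$, part (ii) is \cite[Lemma 2.5]{ZCP}.

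\begin{lemma}[\bf comparison on different sets]\label{lem:compare}
Let $y_i$ solve $\mathrm{VI}(C_i,F_i)$ for $i=1,2$, and let $F_1$ be strongly pseudomonotone on $C_1$ with modulus $\gamma$.
\begin{itemize}
\item[\bf(i)] If $v\in C_1$ and $q\in N_{C_1}(v)$, then $\gamma\norm{y_1-v}\le\norm{F_1(v)+q}$.
\item[\bf(ii)] Put $z:=y_2-F_2(y_2)$ and $v:=\proj_{C_1}z$. Then $y_2=\proj_{C_2}z$ and
\begin{equation}\label{eq:compare}
\gamma\norm{y_1-y_2}\le(1+\gamma)\norm{v-y_2}+\norm{F_1(v)-F_2(y_2)}.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
We have $\inner{F_1(y_1)}{v-y_1}\ge0$ and $\inner{q}{v-y_1}\ge0$. Hence $\gamma\norm{v-y_1}^2\le\inner{F_1(v)+q}{v-y_1}$, which gives (i). For (ii), use \eqref{eq:normal} and apply (i) with $q=z-v$. Then $F_1(v)+q=F_1(v)-F_2(y_2)+y_2-v$, and the triangle inequality gives \eqref{eq:compare}.
\end{proof}

\subsection{Real and Functional Analysis}
An \emph{Osgood modulus} is a continuous concave function $\Omega:[0,\infty)\to[0,\infty)$ with
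\[
\Omega(0)=0,\qquad\Omega(r)\ge r,\qquad\int_0^1\frac{\ud r}{\Omega(r)}=\infty.
\]
It is nondecreasing, and $\Omega(r)/r$ is nonincreasing. Examples are $\Omega(r)=r$ and $\Omega_{\log}(r):=r\log(e+1/r)$. For $\varepsilon>0$ and $s\ge0$, define $\Psi(\varepsilon,s)$ by $\int_\varepsilon^{\Psi(\varepsilon,s)}\ud r/\Omega(r)=s$. Then $\Psi$ is nondecreasing in each variable, and $\Psi(\varepsilon,s)\to0=:\Psi(0,s)$ as $\varepsilon\downarrow0$.

\begin{lemma}[\bf Bihari's inequality \cite{Bih}]\label{lem:bihari}
Let $\varepsilon,b\ge0$, and let $\varphi\ge0$ be bounded and measurable with $\varphi(t)\le\varepsilon+b\int_0^t\Omega(\varphi(s))\,\ud s$ on $[0,T]$. Then $\varphi(t)\le\Psi(\varepsilon,bt)$.
\end{lemma}
\begin{proof}
For $\varepsilon>0$, the right-hand side $v$ is positive and satisfies $v'/\Omega(v)\le b$ a.e. Integrate this inequality. The case $\varepsilon=0$ follows by letting $\varepsilon\downarrow0$.
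\end{proof}

We use two inequalities of Bernstein; see \cite[Chapter 4]{DL} and \cite[Chapter 11]{Boas}.
\begin{itemize}
\item[(B1)] A polynomial $g$ of degree at most $k$ satisfies $|g'(0)|\le(k/r)\max_{[-r,r]}|g|$ for every $r>0$.
\item[(B2)] An entire function $g$ of exponential type at most $n$ that is bounded on $\R$ satisfies $\sup_\R|g^{(k)}|\le n^k\sup_\R|g|$.
\end{itemize}

A \emph{weight sequence} is a sequence $\m=(m_k)_{k\ge1}$ such that $m_1\ge1$ and $m_k/k$ is nondecreasing. This is the regularity referred to in the abstract. We call $\m$ \emph{quasi-analytic} if $\sum1/m_k=\infty$. By the Denjoy--Carleman theorem \cite[Section 1.3]{Hor}, this is the usual notion for the class with derivative bounds $(bm_k)^k$. The analytic sequence $m_k=k$ and the sequence $k\log(e+k)$ are quasi-analytic. For $s>1$, the sequences $k^s$ and $k\log^s(e+k)$ are not. Set
\[
\Omega_\m(r):=\inf_{k\ge1}m_k(r+e^{-k}).
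\]
If $m_k=k$, the choice $k=\lceil\log(e+1/r)\rceil$ gives $\Omega_\m\le4\Omega_{\log}$.

The next lemma is an inequality of Cartan--Gorny type. Its link with Osgood's condition is in the spirit of Bang's approach to quasi-analyticity; see \cite{NSV}.

\begin{lemma}[\bf interpolation]\label{lem:interp}
Let $\m$ be quasi-analytic. Then $\Omega_\m$ is an Osgood modulus. If $b\ge1$ and $\psi\in C^\infty([-1,1])$ satisfies $|\psi|\le\varepsilon$ and $|\psi^{(k)}|\le(bm_k)^k$ for all $k\ge1$, then
\[
|\psi'(0)|\le e^2b\,\Omega_\m(\varepsilon).
\]
\end{lemma}
\begin{proof}
The function $\Omega_\m$ is concave and upper semicontinuous, and $\Omega_\m(r)\ge r$. Divergence of $\sum1/m_k$ forces $\Omega_\m(0)=0$, so $\Omega_\m$ is continuous. On $[e^{-k-1},e^{-k}]$ we have $\Omega_\m\le2m_ke^{-k}$. This interval therefore contributes at least $1/(4m_k)$ to $\int_0^1\ud r/\Omega_\m$, and the integral diverges.

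Let $k\ge2$ and $r:=k/(e^2bm_k)\le1$, and let $g$ be the Taylor polynomial of $\psi$ at $0$ of degree $k-1$. Since $k!\ge(k/e)^k$, we have $|\psi-g|\le(rbm_k)^k/k!\le e^{-k}$ on $[-r,r]$. By (B1),
\[
|\psi'(0)|=|g'(0)|\le e^2bm_k(\varepsilon+e^{-k}).
\]
The same bound holds for $k=1$ because $|\psi'|\le bm_1$. Take the infimum over $k$.
\end{proof}

\section{System Modeling and the State-to-Control Map}\label{sec:model}

\begin{assumption}[\bf standing assumption]\label{ass:stand}\leavevmode
\begin{itemize}
\item[\bf(i)] $A$ generates a $C_0$-semigroup on $H$ with $\norm{e^{At}}\le Me^{\omega t}$, and $P\in\mathcal L(H)$ has a bounded inverse.
\item[\bf(ii)] $K:[0,T]\times H\rightrightarrows H$ has nonempty closed convex values, and $\norm{\proj_{K(t,x)}0}\le\kappa(1+\norm x)$. The map $t\mapsto\proj_{K(t,x)}z$ is continuous for all $x,z\in H$.
\item[\bf(iii)] $f:[0,T]\times H\times H\to H$ is measurable in $t$, $f(\cdot,0,0)\in L^1(0,T;H)$, and
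\[
\norm{f(t,x_1,u_1)-f(t,x_2,u_2)}\le\alpha_f\norm{x_1-x_2}+\beta_f\norm{u_1-u_2}.
\]
\item[\bf(iv)] $h:[0,T]\times H\times H\to H$ is continuous, and $\norm{h(t,x_1,u)-h(t,x_2,u)}\le\alpha_h\norm{x_1-x_2}$.
\item[\bf(v)] The operator $F_{t,x}(y):=P^{-1}y-h(t,x,P^{-1}y)$ is strongly pseudomonotone on $K(t,x)$, with a modulus $\gamma>0$ independent of $(t,x)$.
\end{itemize}
\end{assumption}

\begin{problem}\label{prob}
Given $x_0\in H$, find a \emph{solution pair} $(x,u)\in C([0,T];H)^2$ such that
\begin{align}
x(t)&=e^{At}x_0+\int_0^te^{A(t-s)}f(s,x(s),u(s))\,\ud s,&&t\in[0,T],\notag\\
u(t)&\in h(t,x(t),u(t))-N_{K(t,x(t))}(Pu(t)),&&\text{for a.e. }t\in(0,T).\label{eq:incl}
\end{align}
\end{problem}

As in \cite{ZCP}, the inclusion \eqref{eq:incl} says that $y=Pu(t)$ solves $\mathrm{VI}(K(t,x(t)),F_{t,x(t)})$. The analysis uses the following property of the constraint, which we verify below for quasi-analytic families.

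\begin{assumption}[\bf dependence on the state]\label{ass:state}
One of the following holds.
\begin{itemize}
\item[\bf(a)] $K$ is independent of $x$. In this case we put $\Omega(r):=r$.
\item[\bf(b)] All $F_{t,x}$ are Lipschitz on $H$ with a common constant $L_F$. There is an Osgood modulus $\Omega$, and for each $R>0$ a constant $\kappa_R$, such that
\begin{equation}\label{eq:osg}
\norm{\proj_{K(t,x_1)}z-\proj_{K(t,x_2)}z}\le\kappa_R\,\Omega(\norm{x_1-x_2})\qquad(t\in[0,T],\ x_1,x_2,z\in\B_R).
\end{equation}
\end{itemize}
\end{assumption}

\begin{remark}[\bf discussion of the assumptions]
The hypotheses of \cite[Theorem 4.3]{ZCP} imply Assumptions \ref{ass:stand} and \ref{ass:state}(a). In addition, they require $F_{t,x}$ to be Lipschitz, $P$ to be self-adjoint and coercive, and the continuity in time to be uniform on balls.

In case (b), the Lipschitz condition on $F_{t,x}$ cannot simply be dropped. Take $H=\R^2$, $A=0$, $P=I$, $K(x)=\{x_1\}\times\R$, $F(y)=(0,y_2-\sqrt{|y_1|})$ and $f=(u_2,0)$. The system becomes $\dot x_1=\sqrt{|x_1|}$, $\dot x_2=0$, for which uniqueness fails.
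\end{remark}

\begin{definition}[\bf constraints of class $\m$]\label{def:class}
A \emph{decomposition} of $K$ is a representation
\[
K(t,x)=\overline{D(t)+Q(t,x)}
\]
with nonempty convex sets $D(t)$ and $Q(t,x)$, where the sets $Q(t,x)$ are uniformly bounded on each $[0,T]\times\B_R$. We say that $K$ is \emph{of class $\m$} if it has a decomposition with the following property. For each $R>0$ there is $b_R\ge1$ such that, for all $t\in[0,T]$, $x\in\B_R$ and $v,p\in\B_1$, the function $s\mapsto\sigma_{Q(t,x+sv)}(p)$ is smooth on $[-1,1]$ and
\[
\Bigl|\frac{\ud^k}{\ud s^k}\,\sigma_{Q(t,x+sv)}(p)\Bigr|\le(b_Rm_k)^k\qquad(k\ge1,\ |s|\le1).
\]
If $m_k=k$, we call $K$ \emph{analytic}.
\end{definition}

No derivative in $p$ is required. The sets may be unbounded, have empty interior, and have corners and flat faces. Every state-independent constraint is analytic, with $Q=\{0\}$.

We first give an Osgood version, for support functions, of the four-point condition used in \cite{LS,SBT}.

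\begin{proposition}[\bf four-point criterion]\label{prop:four}
Let Assumption \ref{ass:stand}(ii) hold, let $K$ have a decomposition, and let $\Omega$ be an Osgood modulus. Suppose that for each $R$ there is $c_R$ such that
\begin{equation}\label{eq:four}
\bigl|\sigma_{Q(t,x_1)}(p_2)-\sigma_{Q(t,x_1)}(p_1)+\sigma_{Q(t,x_2)}(p_1)-\sigma_{Q(t,x_2)}(p_2)\bigr|
\le c_R\norm{x_1-x_2}\,\Omega(\norm{p_1-p_2})
\end{equation}
for all $t\in[0,T]$, $x_i\in\B_R$ and $p_i\in\B_1$. Then \eqref{eq:osg} holds with the same $\Omega$.
\end{proposition}
\begin{proof}
Let $x_1,x_2,z\in\B_R$ with $\delta:=\norm{x_1-x_2}>0$. Put $K_i:=K(t,x_i)$, $y_i:=\proj_{K_i}z$ and $p_i:=z-y_i$. Let $d:=\norm{y_1-y_2}=\norm{p_1-p_2}$, and note that $\norm{p_i}\le R':=1+R+\kappa(1+R)$.

By \eqref{eq:normal}, $\sigma_{K_i}(p_i)=\inner{p_i}{y_i}$, while $\sigma_{K_i}(p_j)\ge\inner{p_j}{y_i}$. Therefore
\begin{equation}\label{eq:dsq}
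d^2=\inner{p_2-p_1}{y_1-y_2}\le\sigma_{K_1}(p_2)-\sigma_{K_1}(p_1)+\sigma_{K_2}(p_1)-\sigma_{K_2}(p_2).
\end{equation}
We have $\sigma_{K_i}=\sigma_{D(t)}+\sigma_{Q(t,x_i)}$. The numbers $\sigma_{D(t)}(p_i)$ are thus finite, and they cancel in \eqref{eq:dsq}. By homogeneity and \eqref{eq:four},
\[
d^2\le c_RR'\delta\,\Omega(d/R')\le c_RR'\delta\,\Omega(d).
\]
If $d>\delta$, then $\Omega(d)/d\le\Omega(\delta)/\delta$, so $d\le c_RR'\Omega(\delta)$. Otherwise $d\le\delta\le\Omega(\delta)$.
\end{proof}

\begin{theorem}[\bf projections onto quasi-analytic constraints]\label{thm:proj}
Let Assumption \ref{ass:stand}(ii) hold, and let $K$ be of class $\m$ with $\m$ quasi-analytic. Then \eqref{eq:osg} holds with $\Omega=\Omega_\m$. If $K$ is analytic, it holds with $\Omega=\Omega_{\log}$.
\end{theorem}
\begin{proof}
Choose $c\ge1$ with $Q(t,x)\subset\B_c$ on $[0,T]\times\B_{R+1}$. For $x\in\B_R$ and $v,p_1,p_2\in\B_1$, let
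\[
\psi(s):=\tfrac12\bigl[\sigma_{Q(t,x+sv)}(p_2)-\sigma_{Q(t,x+sv)}(p_1)\bigr],\qquad|s|\le1.
\]
Then $|\psi|\le c\norm{p_1-p_2}$ and $|\psi^{(k)}|\le(b_Rm_k)^k$. Lemma \ref{lem:interp} and concavity give
\[
|\psi'(0)|\le e^2b_Rc\,\Omega_\m(\norm{p_1-p_2}).
\]
This holds at every point of the segment $[x_2,x_1]\subset\B_R$, with $v$ its unit direction. The mean value theorem gives \eqref{eq:four} with $c_R=2e^2b_Rc$, and Proposition \ref{prop:four} applies.
\end{proof}

\begin{proposition}[\bf the state-to-control map]\label{prop:control}
Let Assumptions \ref{ass:stand} and \ref{ass:state} hold. For each $(t,x)$ there is a unique $u_x(t)\in H$ such that $Pu_x(t)$ solves $\mathrm{VI}(K(t,x),F_{t,x})$. The map $(t,x)\mapsto u_x(t)$ is continuous, and there are constants $c$ and $L_R$ such that
\begin{align}
\norm{u_x(t)}&\le c(1+\norm x)&&(x\in H),\label{eq:growth}\\
\norm{u_{x_1}(t)-u_{x_2}(t)}&\le L_R\,\Omega(\norm{x_1-x_2})&&(x_1,x_2\in\B_R)\label{eq:umod}
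\end{align}
for all $t$. In case (a), one can take $L_R=L:=\alpha_h\norm{P^{-1}}/\gamma$ for every $R$.
\end{proposition}
\begin{proof}
Existence and uniqueness follow from Lemma \ref{lem:KVK}. Write $y_x(t):=Pu_x(t)$.

Let $(t_n,x_n)\to(t,x)$, and put $y:=y_x(t)$, $z:=y-F_{t,x}(y)$ and $v_n:=\proj_{K(t_n,x_n)}z$. Assumptions \ref{ass:stand}(ii) and \ref{ass:state} give $v_n\to\proj_{K(t,x)}z=y$. Since $h$ is continuous, $F_{t_n,x_n}(v_n)\to F_{t,x}(y)$. Hence \eqref{eq:compare} yields $y_{x_n}(t_n)\to y$.

In case (a), we have $v=y_2$ in \eqref{eq:compare}, so $\gamma\norm{y_{x_1}(t)-y_{x_2}(t)}\le\alpha_h\norm{x_1-x_2}$. This proves \eqref{eq:umod}. It also proves \eqref{eq:growth}, because the continuous function $u_0(\cdot)$ is bounded.

In case (b), apply Lemma \ref{lem:compare}(i) with $v=\proj_{K(t,x)}0$ and $q=0$. This gives
\[
\norm{y_x(t)}\le\norm v+\gamma^{-1}\bigl(\norm{h(t,0,0)}+\alpha_h\norm x+L_F\norm v\bigr),
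\]
and \eqref{eq:growth} follows. Consequently, for $x_2\in\B_R$, the points $y_{x_2}(t)-F_{t,x_2}(y_{x_2}(t))$ lie in a ball $\B_{R'}$, with $R'\ge R$ independent of $t$ and $x_2$. By \eqref{eq:compare} and \eqref{eq:osg},
\[
\gamma\norm{y_{x_1}(t)-y_{x_2}(t)}\le(1+\gamma+L_F)\kappa_{R'}\Omega(\norm{x_1-x_2})+\alpha_h\norm{x_1-x_2}.
\]
Since $\Omega(r)\ge r$, this proves \eqref{eq:umod}.
\end{proof}

\section{Global Existence and Uniqueness}\label{sec:exist}

Define the reduced mapping $\tilde f(t,x):=f(t,x,u_x(t))$. By Proposition \ref{prop:control},
\begin{equation}\label{eq:reduced}
\|\tilde f(t,x)\|\le a_f(t)+c_f\norm x,\qquad
\|\tilde f(t,x_1)-\tilde f(t,x_2)\|\le\tilde L_R\,\Omega(\norm{x_1-x_2})
\end{equation}
for $x\in H$ and $x_1,x_2\in\B_R$. Here $a_f:=\norm{f(\cdot,0,0)}+\beta_fc$, $c_f:=\alpha_f+\beta_fc$ and $\tilde L_R:=\alpha_f+\beta_fL_R$. Put
\[
M_T:=M\max\{1,e^{\omega T}\},\qquad R_r(t):=M_T\bigl(r+\norm{a_f}_{L^1}\bigr)e^{c_fM_Tt}.
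\]

\begin{theorem}[\bf global existence and uniqueness]\label{thm:main}
Under Assumptions \ref{ass:stand} and \ref{ass:state}, Problem \ref{prob} has exactly one solution pair for each $x_0\in H$. It satisfies $u(t)=u_{x(t)}(t)$ for all $t$, and $\norm{x(t)}\le R_r(t)$ if $\norm{x_0}\le r$.

In particular, this holds under Assumption \ref{ass:stand} alone if $K$ is independent of $x$. It also holds under Assumption \ref{ass:stand} if the operators $F_{t,x}$ are uniformly Lipschitz and $K$ is of class $\m$ for some quasi-analytic $\m$.
\end{theorem}
\begin{proof}
For $x\in C([0,T];H)$, the function $u_{x(\cdot)}(\cdot)$ is continuous, and $\tilde f(\cdot,x(\cdot))$ is measurable and integrable. Hence
\[
(\mathcal Sx)(t):=e^{At}x_0+\int_0^te^{A(t-s)}\tilde f(s,x(s))\,\ud s
\]
maps $C([0,T];H)$ into itself. A continuous $u$ satisfies \eqref{eq:incl} exactly when $u(t)=u_{x(t)}(t)$ for all $t$. Thus solution pairs correspond bijectively to fixed points of $\mathcal S$. Let $r\ge\norm{x_0}$ and $R:=R_r(T)$.

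\claim{1}{$\mathcal S$ has at most one fixed point.}

By \eqref{eq:reduced},
\begin{equation}\label{eq:Sbound}
\norm{(\mathcal Sx)(t)}\le R_r(0)+c_fM_T\int_0^t\norm{x(s)}\,\ud s.
\end{equation}
Gronwall's inequality gives $\norm{x(t)}\le R_r(t)$ for every fixed point. The distance $\varphi(t)$ between two fixed points then satisfies $\varphi(t)\le M_T\tilde L_R\int_0^t\Omega(\varphi)\,\ud s$. It vanishes by Lemma \ref{lem:bihari}.

\claim{2}{The iterates $x^0:=0$, $x^{n+1}:=\mathcal Sx^n$ converge to a fixed point.}

Induction in \eqref{eq:Sbound} gives $\norm{x^n(t)}\le R_r(t)$. The functions
\[
\varphi_n(t):=\sup_{k,l\ge n}\,\max_{s\le t}\|x^k(s)-x^l(s)\|
\]
are bounded by $2R$, nondecreasing in $t$ and nonincreasing in $n$. They satisfy $\varphi_{n+1}(t)\le M_T\tilde L_R\int_0^t\Omega(\varphi_n)\,\ud s$. By dominated convergence and Lemma \ref{lem:bihari}, their limit is zero. Hence $x^n$ converges uniformly, and its limit is a fixed point by \eqref{eq:reduced}.

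The assertion about quasi-analytic constraints follows from Theorem \ref{thm:proj}.
\end{proof}

\section{Well-Posedness and Stability Estimates}\label{sec:stab}

\begin{theorem}[\bf Hadamard well-posedness]\label{thm:stab}
Let Assumptions \ref{ass:stand} and \ref{ass:state} hold, and let $(x_i,u_i)$ be the solution pairs with initial data $x_{0,i}\in\B_r$. Put $\delta:=\norm{x_{0,1}-x_{0,2}}$, $R:=R_r(T)$ and $b:=M_T\tilde L_R$. Then
\begin{equation}\label{eq:stab}
\norm{x_1(t)-x_2(t)}\le\Psi(M_T\delta,bt),\qquad
\norm{u_1(t)-u_2(t)}\le L_R\,\Omega(\norm{x_1(t)-x_2(t)}).
\end{equation}
In particular, $x_0\mapsto(x,u)\in C([0,T];H)^2$ is uniformly continuous on bounded sets. Moreover:
\begin{itemize}
\item[\bf(i)] If $\Omega=\Omega_{\log}$, as for analytic constraints, then $\norm{x_1(t)-x_2(t)}\le(M_T\delta)^{\exp(-2bt)}$ whenever the right-hand side is at most $1/e$.
\item[\bf(ii)] In case (a), $\norm{x_1(t)-x_2(t)}\le Me^{(\omega+M\tilde L)t}\delta$, where $\tilde L:=\alpha_f+\beta_fL$.
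\end{itemize}
\end{theorem}
\begin{proof}
Let $\varphi:=\norm{x_1-x_2}$. Subtracting the mild equations gives
\[
\varphi(t)\le Me^{\omega t}\delta+M\tilde L_R\int_0^te^{\omega(t-s)}\Omega(\varphi(s))\,\ud s.
\]
Lemma \ref{lem:bihari} and \eqref{eq:umod} yield \eqref{eq:stab}. For (i), insert $\Omega_{\log}(s)\le2s\log(1/s)$, valid on $(0,1/e]$, into the definition of $\Psi$. For (ii), apply Gronwall's inequality to $e^{-\omega t}\varphi(t)$.
\end{proof}

Part (ii) and \eqref{eq:stab} reproduce the constants of \cite[Theorem 5.2]{ZCP}. The incremental stability criterion $\omega+M\tilde L<0$ of that paper therefore remains valid for continuous frozen operators.

\section{Sensitivity Analysis}\label{sec:sens}

Let $A_\eta$, $K_\eta$, $f_\eta$ and $h_\eta$ depend on a parameter $\eta$ in a metric space $E$. For strongly monotone problems on sets independent of time and state, convergence at each time under Mosco perturbations was proved in \cite{SBT}.

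\begin{assumption}[\bf parameterized data]\label{ass:param}
Assumptions \ref{ass:stand} and \ref{ass:state} hold for every $\eta$, with the same alternative, modulus and constants. The functions $\norm{f_\eta(\cdot,0,0)}$ have a common integrable majorant. The maps
\[
(t,\eta)\mapsto e^{A_\eta t}z,\quad(t,\eta)\mapsto\proj_{K_\eta(t,x)}z,\quad\eta\mapsto f_\eta(t,x,u),\quad(t,x,u,\eta)\mapsto h_\eta(t,x,u)
\]
are continuous for all fixed values of the remaining variables.
\end{assumption}

\begin{theorem}[\bf continuous dependence on the data]\label{thm:sens}
Under Assumption \ref{ass:param}, the map $(x_0,\eta)\mapsto(x,u)$ is continuous from $H\times E$ to $C([0,T];H)^2$.
\end{theorem}
\begin{proof}
Let $(\zeta_n,\eta_n)\to(\zeta,\eta)$, with solution pairs $(x_n,u_n)$ and $(x,u)$. We may replace $E$ by the compact set $\{\eta,\eta_1,\eta_2,\dots\}$. The proof of Proposition \ref{prop:control} uses only that $t$ ranges over a compact metric space, so it applies with $(t,\eta)$ in place of $t$. Thus the state-to-control map is jointly continuous in $(t,x,\eta)$, and \eqref{eq:reduced} holds uniformly in $\eta$. In particular, all the trajectories lie in one ball $\B_R$.

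Put $g_n(s):=\tilde f_{\eta_n}(s,x(s))$, $g(s):=\tilde f_\eta(s,x(s))$ and $\Delta_n(z):=\max_{t\le T}\|e^{A_{\eta_n}t}z-e^{A_\eta t}z\|$. Then $g_n\to g$ pointwise, $\Delta_n(z)\to0$, and $\Delta_n(z)\le2M_T\norm z$. By dominated convergence,
\[
\varepsilon_n:=M_T\norm{\zeta_n-\zeta}+\Delta_n(\zeta)+\int_0^T\bigl(M_T\norm{g_n(s)-g(s)}+\Delta_n(g(s))\bigr)\,\ud s\to0.
\]
Subtracting the mild equations gives
\[
\norm{x_n(t)-x(t)}\le\varepsilon_n+M_T\tilde L_R\int_0^t\Omega(\norm{x_n(s)-x(s)})\,\ud s.
\]
By Lemma \ref{lem:bihari}, $x_n\to x$ uniformly. Joint continuity then gives $u_n(t_n)\to u(t)$ whenever $t_n\to t$, so $u_n\to u$ uniformly.
\end{proof}

\section{Sharpness of the Quasi-Analytic Threshold}\label{sec:sharp}

In this section $\dim H\ge2$. We write $H=H_0\times\R$ and take
\begin{equation}\label{eq:data}
A=0,\qquad P=I,\qquad h\equiv z:=(0,4).
\end{equation}
Then $F_{t,x}(y)=y-z$ and $\gamma=L_F=1$, and \eqref{eq:incl} reads $u=\proj_Kz$.

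The examples are Minkowski averages of thin convex caps. The $j$-th cap has height of order $2^{-j}$ and a vertex whose horizontal position is $\chi_j(\xi)$. Moving this vertex changes the support function very little, but it moves the projection of $z$ at the same speed while the vertex is close to the axis.

\begin{lemma}[\bf averages of thin caps]\label{lem:caps}
There is $c_0\in(0,1/2]$ with the following property. Given numbers $n_j\ge0$, $j\ge0$, put
\[
\chi_j(\xi):=c_0\sin(n_j\norm\xi)\frac{\xi}{\norm\xi}\quad(\xi\in H_0\setminus\{0\}),\qquad\chi_j(0):=0.
\]
Then there are functions $g_j(\xi;p,r)$ of $\xi\in H_0$ and $(p,r)\in H$ such that:
\begin{itemize}
\item[\bf(i)] If $\norm v\le1$ and $(p,r)\in\B_1$, then $s\mapsto g_j(\xi+sv;p,r)$ is smooth on $\R$. For every $k\ge0$ its $k$-th derivative is bounded by $4\cdot2^{-j}n_j^k$, where $0^0=1$.
\item[\bf(ii)] For each probability vector $\lambda=(\lambda_j)_{j\ge0}$, the function $\norm p+\sum_j\lambda_jg_j(\xi;p,r)$ is the support function of a nonempty closed convex set $Q(\lambda,\xi)\subset\B_3$.
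\item[\bf(iii)] Let $w$ be the $H_0$-component of $\proj_{Q(\lambda,\xi)}z$, and let $\bar\chi:=\sum_j\lambda_j\chi_j(\xi)$. Then
\[
w\in\R\xi,\qquad\norm w\le\norm{\bar\chi},\qquad\norm{w-\bar\chi}\le2\sum_{j:\,2^j\norm w>1}\lambda_j.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Let $V(s)$ equal $5/2$ on $[0,1]$, $5/2+(s-1)^2/6$ on $[1,4]$, and $s$ on $[4,\infty)$. Fix a smooth $\beta:\R\to[0,1]$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Define
\[
\phi_\chi(q):=V(\norm q)+\beta(\norm q)\inner{\chi}{q}\qquad(\chi,q\in H_0).
\]
The first term is convex and $C^1$, and its Hessian is at least $I/6$ on the shell $2\le\norm q\le3$. The second term is locally affine off this shell, and its Hessian is bounded by a constant times $\norm\chi$. So there is $c_0\in(0,1/2]$ such that $\phi_\chi$ is convex whenever $\norm\chi\le c_0$.

Fix such a $\chi$. We have $\nabla\phi_\chi(q)=\chi$ for $\norm q\le1$, and $\phi_\chi(q)=\norm q$ for $\norm q\ge4$. Convexity then gives $\norm{\nabla\phi_\chi}\le1$ and $\phi_\chi\ge\norm\cdot$ everywhere. Consequently
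\[
0\le\ell_\chi(q):=\phi_\chi(q)-\inner{\nabla\phi_\chi(q)}{q}\le\phi_\chi(0)=5/2,
\]
and $\ell_\chi(q)=0$ for $\norm q\ge4$. The set $\{(\nabla\phi_\chi(q),2^{-j}\ell_\chi(q)):q\in H_0\}$ therefore lies in $\B_3$. Since $\phi_\chi$ is the supremum of its tangent affine functions, the support function of this set is
\[
\sigma_{j,\chi}(p,r)=\begin{cases}2^{-j}r\,\phi_\chi(2^jp/r),&r>0,\\ \norm p,&r\le0.\end{cases}
\]
Put $g_j(\xi;p,r):=\sigma_{j,\chi_j(\xi)}(p,r)-\norm p$. The function in (ii) is $\sum_j\lambda_j\sigma_{j,\chi_j(\xi)}$. It is sublinear and $3$-Lipschitz, which proves (ii).

If $r\le0$, then $g_j=0$. If $0<r\le1$ and $q:=2^jp/r$, then
\[
g_j=2^{-j}r\bigl[V(\norm q)-\norm q+\beta(\norm q)\inner{\chi_j(\xi)}{q}\bigr].
\]
The bracket is at most $5/2+3c_0\le4$ in absolute value. Expanding the sine in its power series shows that $s\mapsto\inner{\chi_j(\xi+sv)}{q}$ extends to an entire function of exponential type at most $n_j$. Thus (B2) gives (i).

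For (iii), the reflection of $H_0$ that fixes $\R\xi$ and equals $-I$ on $\xi^\perp$ preserves $Q(\lambda,\xi)$ and $z$. Hence $w\in\R\xi$. Write $z-\proj_{Q(\lambda,\xi)}z=(-w,r)$, and note that $r\ge1$. By \eqref{eq:normal},
\[
w=\sum_j\lambda_j\nabla\phi_{\chi_j(\xi)}(-2^jw/r).
\]
Termwise differentiation is justified because all the gradients have norm at most $1$. Monotonicity of $\nabla\phi_\chi$ gives $\inner{\nabla\phi_\chi(-2^jw/r)}{w}\le\inner{\chi}{w}$, so $\norm w^2\le\inner{\bar\chi}{w}$. Finally, the $j$-th gradient equals $\chi_j(\xi)$ if $2^j\norm w\le1$, and it differs from $\chi_j(\xi)$ by at most $2$ otherwise.
\end{proof}

We first show that the logarithm in Theorem \ref{thm:proj} is needed.

\begin{proposition}[\bf optimality of the log-Lipschitz modulus]\label{prop:log}
Let $\vartheta$ be a positive function with $\vartheta(r)=o(r\log(1/r))$ as $r\downarrow0$. There is a time-independent analytic constraint $K$, with values in $\B_3$, such that
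\[
\limsup_{x\to0}\frac{\norm{\proj_{K(x)}z-\proj_{K(0)}z}}{\vartheta(\norm x)}=\infty.
\]
\end{proposition}
\begin{proof}
Take $n_j=j$ and $K(\xi,\tau):=Q(\lambda,\xi)$ with a fixed $\lambda$. Since $2^{-j}j^k\le k^k$, Lemma \ref{lem:caps}(i) shows that $K$ is analytic.

Set $\mu_1:=1/2$ and $j_0:=0$. Given $\mu_i$, choose $j_i>j_{i-1}$ so large that $r_i:=4^{-j_i}$ satisfies
\[
(c_0\mu_ij_i/2-3)r_i\ge i\,\vartheta(r_i),
\]
and put $\mu_{i+1}:=\frac12\min\{\mu_i,r_i\}$. Then $\sum_i\mu_i\le1$ and $\sum_{l>i}\mu_l\le r_i$. Let $\lambda_{j_i}:=\mu_i$ for $i\ge1$, and put the remaining mass at $j=0$, where $\chi_0=0$.

For $\norm\xi=r_i$, the bounds $s/2\le\sin s\le s$ on $[0,1]$ give
\[
(c_0\mu_ij_i/2-1)r_i\le\norm{\bar\chi}\le(j_i+1)r_i\le2^{-j_i}.
\]
By Lemma \ref{lem:caps}(iii), $\norm{w-\bar\chi}\le2r_i$, so $\norm w\ge i\,\vartheta(r_i)$. At $\xi=0$ we have $w=0$.
\end{proof}

To destroy well-posedness, we let the weights $\lambda_j$ depend on the last coordinate of the state. We use the law of a pure death process started from infinity, as in Kingman's coalescent \cite{King}. This is a form of the classical construction of non-quasi-analytic functions by infinite convolution \cite[Section 1.3]{Hor}. The non-existence argument adapts Yorke's idea of switching on the coordinates one at a time \cite{Yorke}; see also \cite{God,Shk}.

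\begin{theorem}[\bf ill-posedness in every non-quasi-analytic class]\label{thm:sharp}
Let $\m$ be a weight sequence with $\sum1/m_k<\infty$. There are $T>0$ and a time-independent constraint $K$ of class $\m$, with values in $\B_3$, such that the following hold for the data \eqref{eq:data} and $x_0=0$.
\begin{itemize}
\item[\bf(i)] For some continuous affine map $f=f(u)$, Problem \ref{prob} has a continuum of solution pairs.
\item[\bf(ii)] If $\dim H=\infty$, there is a map $f=f(t,u)$, affine in $u$, for which Problem \ref{prob} has no solution pair on any interval $[0,\delta]$ with $0<\delta\le T$.
\end{itemize}
In both cases Assumption \ref{ass:stand} holds.
\end{theorem}
\begin{proof}
We apply Lemma \ref{lem:caps} with $n_0:=0$ and $n_j:=\min_{1\le k\le j}m_k(j/k)^2$ for $j\ge1$.

\claim{1}{The sequence $(n_j/j)_{j\ge1}$ is nondecreasing, and}
\begin{equation}\label{eq:n}
j\le n_j\le m_1j^2,\qquad\sum_{j\ge1}\frac1{n_j}<\infty,\qquad2^{-j}n_j^k\le(2m_k)^k\quad(k\ge1).
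\end{equation}

For $j\ge1$ we have $n_j\le m_j$ and $n_{j+1}=\min\{(1+1/j)^2n_j,m_{j+1}\}$. This gives the monotonicity. The first two bounds follow because $n_1=m_1\ge1$. Next, $k^2/m_k\le2\sum_{i\le k}i/m_i$, so
\[
\sum_{j\ge1}\frac1{n_j}\le\sum_{j\ge1}\frac2{j^2}\sum_{i\le j}\frac i{m_i}\le4\sum_{i\ge1}\frac1{m_i}.
\]
If $j\le k$, then $n_j\le m_k$. If $s:=j/k>1$, then $2^{-j}n_j^k\le(m_ks^22^{-s})^k$, and $s^22^{-s}\le2$. This proves Claim 1.

\medskip
Let $X_1,X_2,\dots$ be independent exponential random variables of mean one. For $j\ge0$ and $\tau\in\R$, put
\[
S_j:=\sum_{i>j}\frac{X_i}{n_i},\qquad\tau_j:=\mathbb ES_j,\qquad\Phi_j(\tau):=\mathbb P(S_j\le\tau),\qquad\lambda_j:=\Phi_j-\Phi_{j-1},
\]
where $\Phi_{-1}:=0$. Since $S_j\downarrow0$ almost surely, $\lambda(\tau)$ is a probability vector for $\tau>0$. It vanishes for $\tau\le0$. Define
\[
K(\xi,\tau):=Q(\lambda(\tau),\xi)\quad(\tau>0),\qquad K(\xi,\tau):=\{(w,0):\norm w\le1\}\quad(\tau\le0).
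\]
In both cases $\sigma_{K(\xi,\tau)}(p,r)=\norm p+\sum_j\lambda_j(\tau)g_j(\xi;p,r)$.

\claim{2}{$K$ is of class $\m$.}

For $j\ge1$ we have $\Phi_{j-1}(\tau)=\int_{-\infty}^\tau n_je^{-n_j(\tau-s)}\Phi_j(s)\,\ud s$. So all the $\Phi_j$ are continuous, hence $C^1$, and $\Phi_{j-1}'=n_j\lambda_j$. Therefore
\begin{equation}\label{eq:forward}
\lambda_j'=n_{j+1}\lambda_{j+1}-n_j\lambda_j\quad\text{on }\R\qquad(j\ge0).
\end{equation}
Fix $(\xi,\tau)\in H$, a direction $(v,\theta)\in\B_1$, and $(p,r)\in\B_1$. Define
\[
G_{j,0}(s):=g_j(\xi+sv;p,r),\qquad G_{j,k+1}:=G_{j,k}'+\theta n_j(G_{j-1,k}-G_{j,k}),
\]
where the last term is absent for $j=0$. Lemma \ref{lem:caps}(i), the inequality $n_{j-1}\le n_j$ and induction on $k$ give
\[
|G_{j,k}^{(i)}|\le4^{k+1}2^{-j}n_j^{k+i}\qquad(i,j,k\ge0).
\]
By \eqref{eq:forward} and a shift of the summation index,
\[
\frac{\ud}{\ud s}\sum_j\lambda_j(\tau+s\theta)G_{j,k}(s)=\sum_j\lambda_j(\tau+s\theta)G_{j,k+1}(s).
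\]
All the series involved converge absolutely and uniformly, because $0\le\lambda_j\le1$ and $n_j\le m_1j^2$. For $k\ge1$, the $k$-th derivative of $s\mapsto\sigma_{K(\xi+sv,\tau+s\theta)}(p,r)$ is thus bounded by $4^{k+1}\sup_j2^{-j}n_j^k\le(32m_k)^k$. This proves Claim 2, with $D=\{0\}$.

\medskip
Let $w(\xi,\tau)$ be the $H_0$-component of $\proj_{K(\xi,\tau)}z$. It is bounded, and it is continuous by \eqref{eq:dsq} and the case $k=1$ above. Set
\[
T:=\tau_0,\qquad I_l:=(\tau_l,\tau_{l-1}],\qquad\rho_l:=\frac{e^{-600l}}{576m_1^2}\qquad(l\ge1).
\]
The intervals $I_l$ have length $1/n_l$ and partition $(0,T]$. For $\tau>0$, Lemma \ref{lem:caps}(iii) lets us write $w(\xi,\tau)=a(\xi,\tau)\xi$, with $a(0,\tau):=0$.

\claim{3}{Let $\tau\in I_l$. Then $|a(\xi,\tau)|\le m_1e^{150l}$ for all $\xi$, and $a(\xi,\tau)\ge c_0n_l/72$ if $0<\norm\xi\le\rho_l$.}

Put $\nu:=\sum_j\lambda_j(\tau)n_j$ and $\Gamma:=\sum_j\lambda_j(\tau)4^j\ge1$. We first bound $\nu$ from below. Let $Y:=S_{l-1}-\tau_{l-1}$ and $\varsigma^2:=\mathbb EY^2$. Since $\mathbb E(X_i-1)^4=9$, independence gives $\mathbb EY^4\le9\varsigma^4$. H\"older's inequality $\varsigma^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$ then gives $\mathbb E|Y|\ge\varsigma/3$. As $Y$ is centered,
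\[
\varsigma/6\le\mathbb E\max\{Y,0\}\le\varsigma\,\mathbb P(Y>0)^{1/2}.
\]
Consequently
\begin{equation}\label{eq:nu}
\nu\ge n_l\sum_{j\ge l}\lambda_j(\tau)=n_l\,\mathbb P(S_{l-1}>\tau)\ge n_l\,\mathbb P(Y>0)\ge n_l/36.
\end{equation}

Next we bound $\Gamma$ from above. For $0\le s\le1/2$ we have $\mathbb Ee^{s(X_i-1)}=e^{-s}/(1-s)\le e^{s^2}$. By Claim 1, $n_j/n_i\le j/i$ for $i>j$, and $n_j/n_i\ge j/i$ for $1\le i\le j$. For $j\ge200l$, Markov's inequality applied to $\exp(n_j(S_j-\tau_j)/2)$ gives
\[
\lambda_{j+1}(\tau)\le\mathbb P(S_j>\tau_l)
\le\exp\Bigl(\sum_{i>j}\frac{j^2}{4i^2}-\sum_{l<i\le j}\frac j{2i}\Bigr)
\le\exp\Bigl(\frac j4-\frac j2\log100\Bigr)\le e^{-2j}.
\]
Hence
\begin{equation}\label{eq:Gamma}
\Gamma\le4^{200l}+\sum_{j\ge200l}4^{j+1}e^{-2j}\le e^{300l}.
\end{equation}

Since $n_j\le m_1j^2\le2m_12^j$, we have $\nu^2\le\sum_j\lambda_jn_j^2\le4m_1^2\Gamma$. Lemma \ref{lem:caps}(iii) gives $\norm w\le\norm{\bar\chi}\le c_0\nu\norm\xi$, which proves the bound on $|a|$. The same lemma gives $\norm{w-\bar\chi}\le2\Gamma\norm w^2$. Together with $|\sin s-s|\le s^2$, this yields
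\[
\norm{w-c_0\nu\xi}\le\bigl(2\Gamma c_0^2\nu^2+4c_0m_1^2\Gamma\bigr)\norm\xi^2\le8c_0m_1^2\Gamma^2\norm\xi^2.
\]
If $\norm\xi\le\rho_l$, the right-hand side is at most $c_0\norm\xi/72$ by \eqref{eq:Gamma}. Now \eqref{eq:nu} and $n_l\ge1$ complete the proof of Claim 3.

\medskip
Define $\rho(t):=\rho_l\exp(-600n_l(\tau_{l-1}-t))$ for $t\in I_l$. This function is increasing and locally Lipschitz on $(0,T]$, and $\rho(0+)=0$. With $\Lambda:=72\cdot1200/c_0$, Claim 3 gives, for a.e. $t$,
\begin{equation}\label{eq:expand}
\Lambda a(\xi,t)\ge2\dot\rho(t)/\rho(t)\qquad\text{if }0<\norm\xi\le\rho(t).
\end{equation}

\claim{4}{Let $0<t_1\le T$, and let $r:(0,t_1]\to(0,\infty)$ be locally Lipschitz. Suppose that $r(t_1)<\rho(t_1)$ and $\dot r\ge2r\dot\rho/\rho$ a.e. on $\{r<\rho\}$. Then $r<\rho^2/\rho(t_1)\le\rho$ on $(0,t_1]$.}

Let $(t_*,t_1]$ be the maximal interval on which $r<\rho$. There $r/\rho^2$ is nondecreasing, so
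\[
r\le\frac{r(t_1)}{\rho(t_1)}\cdot\frac{\rho^2}{\rho(t_1)}\le\frac{r(t_1)}{\rho(t_1)}\,\rho.
\]
By continuity this forces $t_*=0$, and Claim 4 follows.

\claim{5}{Assertion (i) holds with $f(u):=(\Lambda w,1)$, where $w$ is the $H_0$-component of $u$.}

Fix a unit vector $e_1\in H_0$ and a number $\zeta_T\in(0,\rho(T))$. By Peano's theorem, the scalar problem
\[
\dot\zeta=\Lambda\inner{w(\zeta e_1,t)}{e_1},\qquad\zeta(T)=\zeta_T,
\]
has a solution on $[0,T]$. For $t>0$ the equation reads $\dot\zeta=\Lambda a(\zeta e_1,t)\zeta$, and its coefficient is locally bounded on $(0,T]$. Thus $\zeta>0$ on $(0,T]$. By \eqref{eq:expand} and Claim 4, $\zeta<\rho$ there, so $\zeta(0)=0$. Therefore $x(t):=(\zeta(t)e_1,t)$ and $u(t):=\proj_{K(x(t))}z$ form a solution pair. Different values of $\zeta_T$ give different pairs.

\claim{6}{Assertion (ii) holds.}

Let $(e_i)_{i\ge1}$ be an orthonormal basis of $H_0$, and let $\Pi_l$ be the orthogonal projection onto the closed span of $\{e_i:i\ge l\}$. For $t\in I_l$, put
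\[
b(t):=n_l\rho_l^{3/2}e_l,\qquad f(t,u):=(\Lambda\Pi_lw+b(t),1),
\]
where $w$ is again the $H_0$-component of $u$. Set $f(0,u):=(0,1)$. Since $\int_{I_l}\norm b\,\ud t=\rho_l^{3/2}$, Assumption \ref{ass:stand}(iii) holds.

Suppose that there is a solution pair on $[0,\delta]$. Then $x(t)=(\xi(t),t)$, where $\xi(0)=0$ and $\xi$ is Lipschitz, because $w$ and $b$ are bounded. By the form of $f$, the coordinate $\xi_i:=\inner{\xi}{e_i}$ vanishes for $t\le\tau_i$. Hence $\Pi_l\xi(t)=\xi(t)$ on $I_l$, and
\begin{equation}\label{eq:xi}
\dot\xi=\alpha(t)\xi+b(t)\quad\text{a.e.},\qquad\alpha(t):=\Lambda a(\xi(t),t).
\end{equation}
The coefficient $\alpha$ is measurable and locally bounded on $(0,\delta]$. Variation of constants gives $\xi_i(t)>0$ for $\tau_i<t\le\delta$. Thus $r:=\norm\xi$ is positive on $(0,\delta]$. Moreover $\inner{b}{\xi}\ge0$, so $\dot r\ge\alpha r$.

We show that $r\ge\rho$ on $(0,\delta]$. If $r(t_1)<\rho(t_1)$, then \eqref{eq:expand} and Claim 4 give $r<\rho^2/\rho(t_1)$ and $\alpha\ge0$ on $(0,t_1]$. Integrating the $l$-th coordinate of \eqref{eq:xi} over $I_l$, we obtain for all large $l$
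\[
\rho_l^{3/2}\le\xi_l(\tau_{l-1})\le r(\tau_{l-1})\le\rho_l^2/\rho(t_1).
\]
This is impossible, since $\rho_l\to0$.

By \eqref{eq:xi}, the unit vector $\hat\xi:=\xi/r$ has derivative $(b-\inner{b}{\hat\xi}\hat\xi)/r$. Its total variation on $(0,\delta]$ is therefore at most
\[
\int_0^T\frac{\norm b}{\rho}\,\ud t\le\sum_{l\ge1}\frac{\rho_l^{3/2}}{\rho_{l+1}}<\infty.
\]
So $\hat\xi(t)$ converges in norm to a unit vector as $t\downarrow0$. But each coordinate of $\hat\xi(t)$ vanishes for small $t$, so the limit is zero. This contradiction completes the proof.
\end{proof}

Theorems \ref{thm:proj}, \ref{thm:main}, \ref{thm:stab} and \ref{thm:sharp} combine into the following characterization.

\begin{corollary}[\bf the exact threshold]
Let $\dim H\ge2$ and let $\m$ be a weight sequence. Consider all instances of Problem \ref{prob} that satisfy Assumption \ref{ass:stand}, with uniformly Lipschitz $F_{t,x}$ and with $K$ of class $\m$. The following are equivalent:
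\begin{itemize}
\item[\bf(i)] $\sum_k1/m_k=\infty$;
\item[\bf(ii)] every instance is globally well-posed in the sense of Hadamard;
\item[\bf(iii)] every instance has at most one solution pair.
\end{itemize}
If $\dim H=\infty$, they are also equivalent to the existence of a local solution pair for every instance.
\end{corollary}

\section{A Contact-Mechanics Example}\label{sec:example}

The threshold concerns whole classes of constraints. An individual constraint that is not smooth in $x$ may still satisfy the four-point criterion. We illustrate this with a reduced friction law at one contact point, for which the solution map is not Lipschitz.

Let $H=\R^2$. We regard $u$ as the tangential reaction and $x_1$ as a wear variable. Write $|\cdot|_q$ for the $\ell^q$ norm, and define $K(x)$ by
\[
\sigma_{K(x)}(p)=|p|_{q(x)},\qquad q(x):=1+\min\{1,\max\{x_1,0\}\}.
\]
The friction set is a square for an unworn surface, and it is rounded to a disc as the wear increases.

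We verify \eqref{eq:four} with $\Omega=\Omega_{\log}$. Let $q\in[1,2]$ and $0\ne p\in\B_1$. Put $N:=|p|_q\le2$, $v_i:=|p_i|/N$ and $\ell(v):=v^q\log v$, with $\ell(0)=0$. Then
\[
\partial_q|p|_q=q^{-1}N\bigl(\ell(v_1)+\ell(v_2)\bigr).
\]
On $(0,1]$ we have $|\ell|\le1$ and $|\ell'(v)|\le1+2\log(1/v)$. Hence $|\ell(v)-\ell(\tilde v)|\le5\Omega_{\log}(|v-\tilde v|)$. Let $\tilde p\in\B_1$ satisfy $0<|\tilde p|_q\le N$, and put $d:=|p-\tilde p|_q$. The corresponding ratios satisfy $|v_i-\tilde v_i|\le2d/N$, so
\[
\bigl|\partial_q|p|_q-\partial_q|\tilde p|_q\bigr|\le2d+10N\,\Omega_{\log}(2d/N)\le22\,\Omega_{\log}(d)\le44\,\Omega_{\log}(\norm{p-\tilde p}).
\]
The bound also holds for $\tilde p=0$. Since $q(\cdot)$ is $1$-Lipschitz, \eqref{eq:four} follows. Theorems \ref{thm:main} and \ref{thm:stab}(i) thus apply to this friction set, for all data that satisfy Assumption \ref{ass:stand} with uniformly Lipschitz $F_{t,x}$.

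Now take $A=0$, $P=I$, $h\equiv(2,1)$ and $f=(1-u_2,0)$. At $x=0$ we have $u=(1,1)$, so the origin is an equilibrium. Let $x_1=\varepsilon\in(0,1/4]$ and $p:=(2,1)-u$. Since $K(x)\subset[-1,1]^2$, we have $p_1\ge1$ and $p_2\ge0$. By \eqref{eq:normal},
\[
1-p_2=u_2=(p_2/|p|_{1+\varepsilon})^\varepsilon\le p_2^\varepsilon,
\]
and in particular $p_2>0$. If $p_2\le\sqrt\varepsilon$, then
\[
2p_2\ge-\log(1-p_2)\ge\varepsilon\log(1/p_2)\ge\tfrac12\varepsilon\log(1/\varepsilon).
\]
Otherwise $p_2>\sqrt\varepsilon\ge\varepsilon\log(1/\varepsilon)$. In both cases $\dot x_1=p_2\ge\frac14x_1\log(1/x_1)$. Since $x_1$ is nondecreasing, the solution starting from $(\delta,0)$ with $0<\delta\le1/4$ satisfies
\[
x_1(t)\ge\min\bigl\{1/4,\ \delta^{\exp(-t/4)}\bigr\}.
\]
Thus the Lipschitz dependence proved in \cite{ZCP} does not extend to state-dependent constraints, and the exponential decay of the H\"older exponent in Theorem \ref{thm:stab}(i) does occur.

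\section{Conclusion}\label{sec:concl}

The well-posedness theorem of \cite{ZCP} extends to convex constraints whose support function is quasi-analytic in the state, and the solutions are stable under perturbations of the constraint and of the semigroup. Among Denjoy--Carleman classes with $m_k/k$ nondecreasing, quasi-analyticity is exactly the condition that guarantees uniqueness. In infinite dimensions it is also exactly the condition that guarantees existence. We have not treated constraints that depend on the algebraic variable as well. The threshold for sets with a prescribed degree of boundary smoothness or uniform convexity also remains to be found.

\end{document}
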